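# Sharp Recovery Thresholds for Adaptive Projected Gradient Thresholding with Equality and Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive projected gradient thresholding (APGT) methods of Zhao, Xu and Li choose a support by a projected gradient step and then solve a constrained least squares problem on it. We determine how far their recovery guarantees can be improved under equality constraints, for accurate measurements and arbitrary feasible starting points. Let $\kappa$ be the restricted condition number of order $3s$. For the budget constraint $e^Tx=d$ and a uniform box, the threshold is $\kappa=\sqrt3$. Below it, independent random steps of full support recover every feasible $s$-sparse vector almost surely. At and above it, there are instances that defeat every sequence of steps. No constant step attains this threshold, and the unit step can cycle with $\delta_{3s}<0.497$, so the condition $\delta_{3s}<1/\sqrt3$ asserted for this problem is not sufficient. For arbitrary closed convex constraints and exact projections, the threshold is $\kappa=5/3$. A constant step succeeds below it, and one weighted equality with a box can defeat all steps above it. For this class the unit step has the sharp threshold $\delta_{3s}=0.46899\ldots$.

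**Keywords** projected gradient, $l_0$ constraints, hard thresholding pursuit, restricted isometry, lower bounds

**MSC(2010)** 90C52, 90C26

## 1 Introduction

Sparse vectors in applications often satisfy additional constraints. In index tracking, for example, the weights of a portfolio are nonnegative, bounded, and sum to one. This leads to the problem

$$\min\|y-Ax\|_2^2\quad\text{s.t.}\quad e^Tx=d,\quad 0\le x\le u,\quad \|x\|_0\le s, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $e$ is the vector of ones and $0<d\le su$. Zhao, Xu and Li [1] introduced the APGT methods for (1.1). For box constraints alone, they gave a recovery theorem for the unit step under the restricted isometry condition $\delta_{3s}<1/\sqrt3$. They asserted without proof that their recovery results extend to (1.1) [1, Section 3, Remark (iv)]. We ask what the best possible guarantee is when the steps may be chosen in any way.

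The related work falls into three groups. The first concerns sparsity alone. Foucart [2] proved that hard thresholding pursuit, on which APGT is modelled, succeeds if $\delta_{3s}<1/\sqrt3$. Zhao and Luo [3] obtained $\delta_{3s}<(\sqrt5-1)/2$ for iterative hard thresholding. Liu and Barber [4] gave matching upper and lower bounds for iterative thresholding of general objectives.

The second group concerns projected gradient methods with no least squares step. Kyrillidis et al. [5] and Beck and Hallak [6] computed sparse projections onto the simplex and onto symmetric sets. As noted in [5], an argument of Foucart [7] then gives recovery for $\delta_{3s}<1/2$. Traonmilin et al. [8] treat general models, and de Vazelhes et al. [9] treat two-step projections.

The third group concerns greedy methods with constrained least squares steps, such as the constrained matching pursuit of Shen and Mousavi [10]. For APGT with convex constraints, combining the standard estimates of [2, 7] gives the contraction factor $2\delta_{3s}/\sqrt{1-\delta_{3s}^2}$, and hence only the condition $\delta_{3s}<1/\sqrt5\approx0.447$. We know of no earlier sharp threshold for these methods under equality constraints.

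The table summarizes our results. The quantity $\kappa$ is defined in Section 1.1, and

$$\delta_*=\tfrac12\Big(1-\sqrt2+\sqrt{2\sqrt2-1}\Big)\approx0.46899 .$$

| Constraints besides sparsity | Steps | Recovery holds if | Recovery can fail if |
|---|---|---|---|
| those of (1.1) | variable | $\kappa<\sqrt3$ | $\kappa\ge\sqrt3$ |
| those of (1.1) | unit | $\delta_{3s}<\delta_*$ | $\delta_{3s}$ is just below $0.497$ |
| closed convex, exact projection | constant or variable | $\kappa<5/3$ | $\kappa>5/3$ |
| closed convex, exact projection | unit | $\delta_{3s}<\delta_*$ | $\delta_{3s}>\delta_*$ |

Only the second row has a gap. All the counterexamples use just equality and box constraints, and each starts from a specified feasible point.

After scaling, $\kappa<\sqrt3$ is the condition $\delta_{3s}<1/2$ of plain projected gradient. Thus the least squares step makes the worst case strictly worse. On (1.1) the loss can be repaired by varying the step. With a weighted equality it cannot.

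Section 2 treats problem (1.1). Section 3 treats general constraints, including flawed measurements. Section 4 contains concluding remarks.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $A^*$ for the transpose, $t_+=\max\{t,0\}$, and $\Pi_{[0,u]}$ for the projection onto $[0,u]$. For an index set $T$, its complement is $\overline T$, and $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The set $I_s(v)$ indexes the $s$ largest entries of $v$, with ties resolved in favour of smaller indices. Consider the bounds

$$\alpha\|z\|^2\le\|Az\|^2\le\beta\|z\|^2\qquad\text{whenever }\|z\|_0\le3s. \tag{1.2}$$

The restricted condition number $\kappa=\kappa(A)$ is $\sqrt{\beta/\alpha}$ for the best such $\alpha$ and $\beta$. The constant $\delta_{3s}$ is the least $\delta$ for which (1.2) holds with $\alpha=1-\delta$ and $\beta=1+\delta$. Multiplying $A$ and $y$ by a constant only rescales the steps, and can be used to arrange $\delta_{3s}=(\kappa^2-1)/(\kappa^2+1)$. A run with $y=Ax$ *recovers* $x$ if $x^k=x$ for all large $k$.

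## 2 $l_0$ sparse problem with budget and box constraints

In this section $\Omega$ is the feasible set of (1.1), $x\in\Omega$ and $y=Ax$.

### 2.1 Algorithm and one-step analysis

**APGT for problem (1.1)** [1]. Choose $x^0\in\Omega$. For $k=0,1,\dots$, choose $\mu_k>0$ and set

$$S^{k+1}=I_s\big(x^k+\mu_kA^*(y-Ax^k)\big),$$

$$x^{k+1}=\arg\min\{\|y-Az\|^2:\ z\in\Omega,\ \mathrm{Supp}(z)\subset S^{k+1}\}.$$

**Remarks**

(i) The choice $\mu_k\equiv1$ is APGT-C. APGT-LS selects $\mu_k\le1/\|A\|^2$ by a line search. We allow all positive steps.

(ii) If $\alpha>0$, the minimizer is unique. Once $S^k\supset\mathrm{Supp}(x)$, the iterate $x^k$ and all later iterates equal $x$.

We measure progress by the missed energy $E(T)=\|x_{\overline T}\|^2$. Fix $T$ with $|T|=s$, let $z$ be the least squares solution on $T$, and put

$$h=z-x,\qquad g=A^*Ah,\qquad w=h-g,\qquad v=z-g=x+w.$$

The optimality conditions give a number $\lambda$ such that

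$$z_i=\Pi_{[0,u]}(v_i+\lambda),\qquad i\in T. \tag{2.1}$$

The next support $T(\mu)=I_s(z-\mu g)$ is a piecewise constant function of $\mu>0$ with finitely many breakpoints. Let $\Gamma$ be the largest value of $E(T)-E(T(\mu))$ that is attained on an open interval.

List $T$ as $o_1,o_2,\dots$ by increasing $v$, with ties listed by decreasing $x$. List $\overline T$ as $i_1,i_2,\dots$ by decreasing $v$, with ties listed by increasing $x$. Put

$$X_l=x_{i_l},\qquad Y_l=x_{o_l},\qquad \Delta(j)=\sum_{l\le j}(X_l^2-Y_l^2).$$

The first lemma describes the supports that the choice of step makes available.

**Lemma 2.1.** *There are integers $0\le j_0\le j_\infty\le\min\{s,n-s\}$ such that:*

*(1) $\Delta(j)\le\Gamma$ for $j_0\le j\le j_\infty$;*

*(2) $z_{o_l}=0$ for $l\le j_0$;*

*(3) $g_{i_l}\ge g_{o_{l'}}$ for all $l,l'>j_\infty$.*

*Proof.* For $i\in T$ we have $z_i-\mu g_i=(1-\mu)\Pi_{[0,u]}(v_i+\lambda)+\mu v_i$, which is strictly increasing in $v_i$. For $i\notin T$ this entry is $\mu v_i$. So the rankings inside $T$ and inside $\overline T$ do not depend on $\mu$. The set $T(\mu)$ is obtained by exchanging the $j(\mu)$ lowest members of $T$ for the $j(\mu)$ highest members of $\overline T$, for some integer $j(\mu)$. Our listing of ties is the least favourable one, so

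$$\Delta(j(\mu))\le E(T)-E(T(\mu)).$$

Let

$$f_l(\mu)=(z-\mu g)_{i_l}-(z-\mu g)_{o_l}=\mu(g_{o_l}-g_{i_l})-z_{o_l}.$$

The $l$th exchange occurs if $f_l(\mu)>0$ and does not occur if $f_l(\mu)<0$. If $f_l(\mu)=0$, it is decided by a comparison of indices that does not depend on $\mu$. Since $f_l(\mu)/\mu$ is nondecreasing, so is $j(\mu)$. Let $j_0$ and $j_\infty$ be its values for small and for large $\mu$.

Letting $\mu\to0$ gives (2). If $j_\infty<\min\{s,n-s\}$, letting $\mu\to\infty$ gives (3) for $l=l'=j_\infty+1$. The other cases follow because $g_{i_l}=-v_{i_l}$ is nondecreasing in $l$, while $g_{o_l}=\Pi_{[0,u]}(v_{o_l}+\lambda)-v_{o_l}$ is nonincreasing. If $j_\infty=\min\{s,n-s\}$, then (3) is vacuous.

Statement (1) holds for every value that $j(\mu)$ takes on an open interval. Suppose that $j(\mu)$ equals $j'$ just below $\mu_*$ and $j''>j'$ just above it. Then $f_l(\mu_*)=0$ for $j'<l\le j''$. In the definition of $f_l$, the first entry is nonincreasing in $l$ and the second is nondecreasing. Hence both $v_{i_l}$ and $v_{o_l}$ are constant on this range. By our listing of ties, $X_l^2-Y_l^2$ is nondecreasing there. So $\Delta$ is convex on $[j',j'']$, and is at most $\Gamma$ throughout. □

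Next we collect the scalar inequalities that account for the upper bound $u$.

**Lemma 2.2.** *Let $0<t\le u$, $r=u-t$ and $\theta=t^2-\frac12(t-r)_+^2>0$. For $\nu\ge0$ and $X,Y\in[0,u]$ put*

$$\bar\nu=\min\{\nu,r\},\qquad F(\nu,Y)=4(\nu-Y)^2-(\bar\nu-Y)^2,\qquad \phi(X)=X^2+2tX-t^2.$$

*Then:*

*(1) $F(\nu,0)$ is nondecreasing in $\nu$, $F(\nu,0)\ge3\nu^2$, and $F(\nu,Y)+t^2\ge0$;*

*(2) $\phi(X)\le2X^2$ and $\phi(X)\le\frac32X^2+\theta$;*

*(3) $F(\nu,0)+F(\nu,Y)+t^2\ge\frac32Y^2+\theta$;*

*(4) if $F(\nu,0)\le\theta$, then $F(\nu,0)+F(\nu,Y)+t^2\ge2Y^2$.*

*Proof.* (1) The first two claims are immediate. For the third, either $|\bar\nu-Y|\le|\nu-Y|$, or $\bar\nu=r<Y$ and $Y-r\le t$.

(2) We have $\phi(X)=2X^2-(X-t)^2=\frac32X^2+t^2-\frac12(2t-X)^2$, and $2t-X\ge t-r$.

(3) We have

$$F(\nu,0)+F(\nu,Y)=\tfrac32Y^2+8(\nu-Y/2)^2-2(\bar\nu-Y/2)^2.$$

Either $|\bar\nu-Y/2|\le|\nu-Y/2|$, or $\bar\nu=r$ and $0<Y/2-r\le(t-r)/2$. The claim follows in both cases.

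(4) We have

$$F(\nu,0)+F(\nu,Y)+t^2-2Y^2=(Y-4\nu+\bar\nu)^2+t^2-F(\nu,0)-4(\nu-\bar\nu)^2.$$

It suffices to show that $4(\nu-\bar\nu)^2\le\frac12(t-r)_+^2$. This is clear if $\nu\le r$. If $\nu>r$, then $3r^2<4\nu^2-r^2\le\theta\le t^2$, so $r<t$ and $4\nu^2\le r^2+\theta=\frac12(t+r)^2$. Therefore $\nu-r\le(t+r)/\sqrt8-r\le(t-r)/\sqrt8$. □

We can now show that some step always removes a fixed fraction of the missed energy. The comparison of missed indices with wrongly selected ones comes from [2]. The additional idea is to use two supports on the path $T(\mu)$ at once.

**Theorem 2.3.** *Suppose that $\delta=\delta_{3s}<1/2$. For every $T$ with $|T|=s$, there is a nonempty open interval of steps $\mu$ on which*

$$E(T(\mu))\le\big(\tfrac12+2\delta^2\big)E(T).$$

*Proof.* Fix $S\supset\mathrm{Supp}(x)$ with $|S|=s$. We use $e^Th=0$ and

$$\|w_U\|=\|((I-A^*A)h)_U\|\le\delta\|h\|\qquad\text{for }U\supset S\cup T,\ |U|\le3s. \tag{2.2}$$

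*Case 1: $\lambda\le0$.* For $i\in T$, (2.1) gives $(g_i-\lambda)h_i\le0$, so $h_i^2-2\lambda h_i\le h_i^2-2g_ih_i\le w_i^2$. For $i\notin T$ we have $h_i^2-2\lambda h_i\le x_i^2$. Summing gives $\|h\|^2\le\|w_T\|^2+E(T)$.

For $\mu$ slightly larger than $1$, the set $T'=T(\mu)$ indexes $s$ largest entries of $v$. Pair each $p\in S\setminus T'$ with a distinct $q\in T'\setminus S$. Then $v_p\le v_q$ gives $x_p\le w_q-w_p$. With $U=S\cup T\cup T'$, we obtain from (2.2)

$$E(T')\le2\|w_U\|^2\le\frac{2\delta^2}{1-\delta^2}E(T)\le\big(\tfrac12+2\delta^2\big)E(T).$$

*Case 2: $\lambda>0$.* Apply Lemma 2.2 with $t=\min\{\lambda,u\}$. Let $N=|S\setminus T|=|T\setminus S|$, and let $j_2$ be the point of $[j_0,j_\infty]$ nearest to $N$. Put

$$I'=\{i_1,\dots,i_{j_2}\},\qquad U=S\cup T\cup I',\qquad L=4\|w_U\|^2-\|h\|^2=\sum_{i\in U}(4w_i^2-h_i^2+2th_i).$$

By (2.2), $L\le-(1-4\delta^2)\|h\|^2\le-(1-4\delta^2)E(T)$. It therefore suffices to prove $L\ge-2\Gamma$.

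For $i\in T$ the summand equals $4(v_i-x_i)^2-(z_i-t-x_i)^2+t^2$. By (2.1), $z_i-t=\min\{v_i,r\}$ if $v_i\ge0$, and $v_i\le z_i-t\le0$ if $v_i<0$. In both cases the summand is at least $F((v_i)_+,x_i)+t^2$. For $i\in S\setminus T$ the summand is $4w_i^2-\phi(x_i)-t^2$. These $N$ terms $-t^2$ cancel the terms $t^2$ from $T\setminus S$.

Write $\nu_l=(v_{o_l})_+$. By monotonicity,

$$\sum_{i\in T\setminus S}F((v_i)_+,0)\ge\sum_{l\le N}F(\nu_l,0).$$

Lemma 2.1(2) and $\lambda>0$ give $\nu_l=0$ for $l\le j_0$. Also, $j_2>N$ is possible only if $j_2=j_0$. Hence

$$L\ge\sum_{l\le\max\{N,j_2\}}F(\nu_l,0)+\sum_{o_l\in S}\big(F(\nu_l,Y_l)+t^2\big)+\sum_{p\in S\setminus T}\big(4w_p^2-\phi(x_p)\big)+\sum_{q\in I'\setminus S}4w_q^2. \tag{2.3}$$

Only the terms $-\phi(x_p)$ can be negative. We compensate them in two steps, using no term twice.

*Step 1: indices $p\in S\setminus T$ outside $I'$.* There are $|I'\setminus S|+N-j_2$ of them. Assign to each a distinct partner, which is either an index $q\in I'\setminus S$ or a position $l$ with $j_2<l\le N$.

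If the partner is $q$, then $v_q\ge v_p$ gives $w_q-w_p\ge x_p$. Hence $4w_p^2+4w_q^2\ge2x_p^2\ge\phi(x_p)$.

If the partner is $l$, then $j_2=j_\infty$, and Lemma 2.1(3) gives $-w_p=x_p+g_p\ge x_p+g_{o_l}$. When $g_{o_l}\ge0$, this yields $4w_p^2\ge\phi(x_p)$. When $g_{o_l}<0$, (2.1) forces $z_{o_l}=u$, so $\nu_l=u-g_{o_l}$ and $\nu_l-w_p\ge x_p+u\ge2x_p$. Then

$$F(\nu_l,0)+4w_p^2\ge3(\nu_l^2+w_p^2)\ge6x_p^2\ge\phi(x_p).$$

*Step 2: positions $l\le j_2$.* Group the term $F(\nu_l,0)$ with $F(\nu_l,Y_l)+t^2$ if $o_l\in S$, and with $-\phi(X_l)$ if $i_l\in S$. Note that $Y_l=0$ if $o_l\notin S$, and $X_l=0$ if $i_l\notin S$.

The positions $l\le j_2$ with $F(\nu_l,0)\le\theta$ form an initial segment $l\le j_1$, where $j_0\le j_1\le j_2$. For $l\le j_1$, Lemma 2.2(2) and (4) show that the group is at least $2(Y_l^2-X_l^2)$. For $j_1<l\le j_2$, Lemma 2.2(2) and (3), together with $F(\nu_l,0)>\theta>0$, show that it is at least $\frac32(Y_l^2-X_l^2)$.

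Combining the two steps with Lemma 2.1(1), we conclude that

$$L\ge-\tfrac12\Delta(j_1)-\tfrac32\Delta(j_2)\ge-2\Gamma.\qquad\square$$

### 2.2 Precise recovery with variable steps

**Theorem 2.4.** *Consider APGT for (1.1) with $y=Ax$.*

*(1) Suppose that $\kappa(A)<\sqrt3$, and let $x,x^0\in\Omega$. Put $\delta=(\kappa^2-1)/(\kappa^2+1)$, and let $x_{\min}$ be the smallest nonzero entry of $x$. There is a sequence of steps for which $x^k=x$ whenever $k\ge1$ and*

$$\big(\tfrac12+2\delta^2\big)^{k-1}\|x\|^2<x_{\min}^2.$$

*Moreover, suppose that the steps are drawn independently from a distribution that gives positive probability to every open subinterval of $(0,\infty)$. Then $x$ is recovered almost surely.*

*(2) Let $\kappa_0\ge\sqrt3$, $s\ge1$ and $n\ge3s$. There are a matrix $A$ with $\kappa(A)=\kappa_0$ and points $x,x^0\in\Omega$ such that, for every sequence of steps, no $S^k$ meets $\mathrm{Supp}(x)$.*

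*Proof.* (1) Scale $A$ so that $\delta_{3s}=\delta<1/2$. We have $E(S^1)\le\|x\|^2$, and $E(T)<x_{\min}^2$ implies $E(T)=0$. The first claim thus follows from Theorem 2.3.

There are finitely many sets $T$. So a random step falls in the interval of Theorem 2.3 with probability at least some $p_0>0$, whatever the current support. For a fixed $k_0$, any $k_0$ consecutive successful steps lead to $x$. Conditionally on the past, each block of $k_0$ iterations consists of successful steps with probability at least $p_0^{k_0}$. Almost surely some block does.

(2) Let $B_1,B_2,B_3$ be the first three blocks of $s$ indices, and put $z^{(j)}=(d/s)e_{B_j}$. Take $x=z^{(3)}$ and $x^0=z^{(1)}$. Let $A^*A$ have eigenvalue $\kappa_0^2$ on $z^{(1)}-z^{(2)}$ and eigenvalue $1$ on its orthogonal complement.

The vector $A^*A(z^{(1)}-x)$ vanishes outside the three blocks. On them it has the constant values

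$$\frac ds\Big(\frac{\kappa_0^2+1}2,\ -\frac{\kappa_0^2-1}2,\ -1\Big).$$

It is constant on $B_1$, so $z^{(1)}$ is the least squares solution on $B_1$. Since $(\kappa_0^2-1)/2\ge1$, after any step the entries on $B_2$ are positive and at least as large as those on $B_3$. Thus the next support is $B_1$ or $B_2$. The same argument applies to $z^{(2)}$. □

**Remarks**

(i) The fast sequence in (1) depends on $x$. The random rule needs no knowledge of $x$, $\alpha$ or $\beta$, but we claim no rate for it. It should be stopped when the residual vanishes, since $S^{k+1}=S^k$ may occur earlier.

(ii) The example in (2) can be made highly underdetermined. Take the direct sum of its first $3s$ coordinates with any matrix satisfying (1.2) for $\alpha=1$, $\beta=\kappa_0^2$. Such matrices exist with $O(s\log(2n/s))$ rows [11, Chapter 9].

### 2.3 Failure of constant steps

Variable steps are needed to reach the threshold $\sqrt3$.

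**Theorem 2.5.** *(1) There is an instance of (1.1) with $s=3$, $n=8$, $u=d/2$, $y=Ax$ and $\delta_{3s}<0.497$ on which APGT-C, from a suitable starting point, alternates between two supports disjoint from $\mathrm{Supp}(x)$.*

*(2) Let $\beta\ge2.995\,\alpha>0$ and $\mu>0$. There are an instance of (1.1) satisfying (1.2) and a starting point from which the constant step $\mu$ does not recover $x$.*

*Proof.* (1) Take $d=3000$, $u=1500$ and

$$\begin{aligned}x&=(1000,1000,1000,0,0,0,0,0),\\ z&=(0,0,0,1284,858,858,0,0),\\ w&=(-520,-520,-520,481,55,55,481,481).\end{aligned}$$

Let $R$ exchange coordinates $5,6$ with $7,8$. Put $h=z-x$, $\bar h=(h+Rh)/2$ and $\bar w=(w+Rw)/2$. Then

$$w-\bar w=-\tfrac{213}{429}(h-\bar h),\qquad \frac{\|\bar w\|^2}{\|\bar h\|^2}=\frac{1329857}{5384820}<0.247<0.497^2.$$

Define $H$ to be multiplication by $-213/429$ on the $(-1)$-eigenspace of $R$. On the $(+1)$-eigenspace, let $H$ be $\|\bar w\|/\|\bar h\|$ times the reflection that takes the direction of $\bar h$ to that of $\bar w$. Then $H$ is symmetric, commutes with $R$, satisfies $Hh=w$, and has norm less than $0.497$.

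Let $A=(I-H)^{1/2}$. Then

$$g=A^*Ah=h-w=(-480,-480,-480,803,803,803,-481,-481).$$

This vector is constant on $\{4,5,6\}$, so $z$ is the least squares solution on that set. Next,

$$z-g=(480,480,480,481,55,55,481,481),$$

so the unit step selects $\{4,7,8\}$. By symmetry, the iterates are $z,Rz,z,Rz,\dots$.

(2) Put $a=\mu\alpha$ and $b=\mu\beta$. There are three cases.

If $a<1/2$, take $n=2$, $s=d=u=1$, $x=(0,1)$ and $x^0=(1,0)$. Let $\mu A^*A$ have eigenvalue $a$ on $(1,-1)$ and eigenvalue $b$ on $(1,1)$. The gradient step gives $(1-a,a)$, so $x^0$ is a fixed point.

If $1/2\le a\le0.503$, then $b>1.497$. We use the instance of (1) with $A$ divided by $\sqrt\mu$.

If $a>0.503$, then $b-a>1$. Take $n=4$, $s=d=2$, $u=1$ and $x=(1,1,0,0)$, and put $z=(0,1,1,0)$ and $z'=(1,0,0,1)$. Let $\mu A^*A$ have eigenvalue $b$ on $z-z'$ and eigenvalue $a$ on its orthogonal complement. The gradient step from $z$ gives

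$$\Big(\frac{a+b}2,\ 1-\frac{b-a}2,\ 1-\frac{a+b}2,\ \frac{b-a}2\Big),$$

so the next iterate is $z'$. By symmetry, $z'$ is followed by $z$. □

**Remark** Part (1) shows that $\delta_{3s}<1/\sqrt3$ is not sufficient for APGT-C on (1.1). The condition $\mathrm{cond}(A)\le1.64$ stated for APGT-LS in [1, Theorem 2.4] does not extend to (1.1) either. Indeed, if the two-variable example has $\mathrm{cond}(A)>\sqrt2$, then $x^0$ is fixed under every step $\mu\le1/\|A\|^2$.

## 3 $l_0$ sparse problems with general equality and box constraints

Now let $C\subset\mathbb R^n$ be any closed convex set, for example $\{z:Bz=f,\ 0\le z\le u\}$, and consider

$$\min\|y-Ax\|^2\quad\text{s.t.}\quad x\in\Omega=\{z\in C:\|z\|_0\le s\}. \tag{3.1}$$

### 3.1 Algorithm and convergence analysis

**APGT for problem (3.1).** Choose $x^0\in\Omega$. For $k=0,1,\dots$:

1) Choose $\mu_k>0$ and a point $p^{k+1}\in\Omega$ nearest to $x^k+\mu_kA^*(y-Ax^k)$.

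2) Choose $S^{k+1}\supset\mathrm{Supp}(p^{k+1})$ with $|S^{k+1}|=s$.

3) Let $x^{k+1}$ minimize $\|y-Az\|^2$ over $z\in C$ with $\mathrm{Supp}(z)\subset S^{k+1}$.

**Remarks**

(i) The algorithm of Section 2 is a special case (see [1, 5, 6]). Suppose that a point of the feasible set of (1.1) has a positive entry outside $I_s(v)$. Exchanging it with a zero entry inside $I_s(v)$ does not increase the distance to $v$. So some nearest point is supported in $I_s(v)$.

(ii) We assume exact projections and do not address their cost. The results below hold for all admissible choices of $p^{k+1}$ and $S^{k+1}$.

We reduce the analysis to the plane. For $0<a<1<b$, put $\Lambda=\mathrm{diag}(a,b)$, $W=\mathrm{diag}(1-a,b-1)$ and

$$\rho(a,b)=\max_{0\ne\xi\in\mathbb R_+^2}\frac{\langle\Lambda\xi,W\xi\rangle+\|\Lambda\xi\|\,\|W\xi\|}{\langle\Lambda\xi,\xi\rangle}. \tag{3.2}$$

For $\xi,\xi'\in\mathbb R^2_+$ with $\xi'\ne0$, define

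$$D(\xi',\xi)=\|W\xi\|+\frac{\langle\Lambda\xi',W\xi\rangle}{\|\Lambda\xi'\|}.$$

The following lemma supplies a Lyapunov function.

**Lemma 3.1.** *There is a Lipschitz function $V$ on $\mathbb R_+^2$, bounded above and below by positive multiples of $\|\xi\|$, with the following property. For $\rho,\tau\ge0$,*

$$D(\xi',\xi')\le\rho D(\xi',\xi)+\tau\quad\Longrightarrow\quad V(\xi')\le\rho V(\xi)+5\tau.$$

*Proof.* Let $\omega\in[0,\pi/2]$ be the polar angle of $W\xi$. The polar angle of $\Lambda\xi$ is a continuous increasing function $\psi(\omega)$ with values in $[0,\pi/2]$. Put $V(0)=0$ and

$$V(\xi)=\|W\xi\|\exp\int_0^\omega\tan\frac{\psi(t)-t}2\,dt.$$

The integrand lies in $[-1,1]$. So $V$ is Lipschitz, and $\|W\xi\|/5\le V(\xi)\le5\|W\xi\|$.

Let $\omega'$ be the angle belonging to $\xi'$. For $\xi\neq 0$ we have

$$D(\xi',\xi)=2\|W\xi\|\cos^2\frac{\psi(\omega')-\omega}2.$$

Thus $\log\big(V(\xi)/D(\xi',\xi)\big)$ depends on $\xi$ only through $\omega$, and its derivative is

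$$\tan\frac{\psi(\omega)-\omega}2-\tan\frac{\psi(\omega')-\omega}2.$$

This has the sign of $\omega-\omega'$, so the minimum is at $\omega=\omega'$. Hence $V(\xi)\ge\gamma D(\xi',\xi)$ for all $\xi$, where $\gamma=V(\xi')/D(\xi',\xi')\le5$. Multiplying the hypothesis by $\gamma$ proves the claim. □

The convergence theorem covers accurate and flawed measurements together.

**Theorem 3.2.** *Let $x\in\Omega$, $y=Ax+\varepsilon$ and $\mu_k\equiv\mu$. Suppose that (1.2) holds, that $a\le\mu\alpha$ and $\mu\beta\le b$ with $0<a<1<b$, and that $\rho=\rho(a,b)<1$. Then*

$$\|x^k-x\|\le c_1\rho^k\|x^0-x\|+c_2\sqrt\mu\,\|\varepsilon\|,$$

*where $c_1$ and $c_2$ depend only on $a$ and $b$. If $\varepsilon=0$, then $x$ is recovered in finitely many iterations.*

*Proof.* Multiplying $A$, $y$ and $\varepsilon$ by $\sqrt\mu$, we may assume $\mu=1$. For a $3s$-sparse vector $h$, define $\xi(h)\in\mathbb R_+^2$ by

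$$\xi_1^2=\frac{b\|h\|^2-\|Ah\|^2}{b-a},\qquad \xi_2^2=\frac{\|Ah\|^2-a\|h\|^2}{b-a}.$$

Then $\|\xi(h)\|=\|h\|$ and $\langle\Lambda\xi(h),\xi(h)\rangle=\|Ah\|^2$.

Fix $k$. Let $K$ be the feasible set in step 3), and let $\tilde z$ minimize $\|A(z-x)\|$ over $K$. Put

$$h=x^k-x,\qquad q=p^{k+1}-x,\qquad h'=\tilde z-x,\qquad \xi=\xi(h),\qquad \xi'=\xi(h').$$

We work in $\mathbb R^U$, where $U=\mathrm{Supp}(x)\cup\mathrm{Supp}(x^k)\cup S^{k+1}$. Let $A_U$ be the corresponding column submatrix, $G=A_U^*A_U$ and $\eta=A_U^*\varepsilon$. Since $p^{k+1}$ is at least as near to the gradient step as $x$ is, and since $p^{k+1}\in K$, we have

$$\|q\|^2\le2\langle q,(I-G)h+\eta\rangle,\qquad \langle Gh',h'\rangle\le\langle Gh',q\rangle. \tag{3.3}$$

We use the standard dilation of $G$ to an operator with the two eigenvalues $a$ and $b$. Put

$$P=\Big(\frac{bI-G}{b-a}\Big)^{1/2},\qquad Q=\Big(\frac{G-aI}{b-a}\Big)^{1/2},\qquad Jz=(Pz,Qz).$$

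Then $J$ is an isometry and $\xi(z)=(\|Pz\|,\|Qz\|)$. The vectors

$$\hat g=(aPh',\,bQh'),\qquad \hat w=((1-a)Ph,\,(1-b)Qh)$$

satisfy $J^*\hat g=Gh'$ and $J^*\hat w=(I-G)h$. Moreover, $\|\hat g\|=\|\Lambda\xi'\|$, $\|\hat w\|=\|W\xi\|$ and $\langle\hat g,\hat w\rangle\le\langle\Lambda\xi',W\xi\rangle$.

The first inequality in (3.3) says that $\|Jq-(\hat w+J\eta)\|\le\|\hat w+J\eta\|$. If $h'\ne0$, the second then gives

$$\langle\Lambda\xi',\xi'\rangle\le\langle\hat g,Jq\rangle\le\langle\hat g,\hat w+J\eta\rangle+\|\hat g\|\,\|\hat w+J\eta\|\le\|\Lambda\xi'\|\big(D(\xi',\xi)+2\|\eta\|\big).$$

By (3.2), $\|\Lambda\xi'\|D(\xi',\xi')\le\rho\langle\Lambda\xi',\xi'\rangle$. Thus $D(\xi',\xi')\le\rho D(\xi',\xi)+2\|\eta\|$. Since $\|\eta\|\le\sqrt b\,\|\varepsilon\|$, Lemma 3.1 yields

$$V(\xi')\le\rho V(\xi)+10\sqrt b\,\|\varepsilon\|.$$

This also holds if $h'=0$.

The points $Ax^{k+1}$ and $A\tilde z$ are the projections of $y$ and $Ax$ onto the closed convex set $AK$. Therefore

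$$\|\xi(x^{k+1}-x)-\xi'\|\le\|x^{k+1}-\tilde z\|\le\|\varepsilon\|/\sqrt a.$$

As $V$ is Lipschitz, there is a constant $c$ depending only on $a$ and $b$ such that

$$V(\xi(x^{k+1}-x))\le\rho V(\xi(x^k-x))+c\|\varepsilon\|.$$

Iterating proves the estimate. If $\varepsilon=0$, then $x^k\to x$, so $S^k\supset\mathrm{Supp}(x)$ for all large $k$. Step 3) then returns $x$. □

**Corollary 3.3.** *For every closed convex set $C$, the hypotheses of Theorem 3.2 on $A$ and $\mu$ hold in each of the following cases.*

*(1) The bounds (1.2) hold with $\sqrt{\beta/\alpha}<5/3$, and $\mu$ lies in the nonempty interval $\big(\frac{13}{25\alpha},\frac{13}{9\beta}\big)$.*

*(2) $\delta_{3s}<\delta_*$ and $\mu=1$.*

*Proof.* (1) Choose $a$ and $b$ with $13/25<a<\min\{\mu\alpha,1\}$ and $\max\{\mu\beta,1\}<b<13/9$. By the arithmetic–geometric mean inequality, the numerator in (3.2) is at most $\|\sigma\Lambda\xi+W\xi\|^2/(2\sigma)$ for every $\sigma>0$. Taking $\sigma=8/13$ gives

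$$\rho(a,b)\le\max\Big\{\frac{(13-5a)^2}{208a},\ \frac{(21b-13)^2}{208b}\Big\}.$$

The first expression decreases on $(0,1]$ and equals $1$ at $a=13/25$. The second increases on $[1,\infty)$ and equals $1$ at $b=13/9$. So $\rho(a,b)<1$.

(2) For $a=1-\delta$ and $b=1+\delta$ we have $W=\delta I$. By Kantorovich's inequality, the maximum of $\|\Lambda\xi\|\|\xi\|/\langle\Lambda\xi,\xi\rangle$ is $(a+b)/(2\sqrt{ab})$, attained at $\xi=(\sqrt b,\sqrt a)$. Hence

$$\rho(1-\delta,1+\delta)=\delta+\frac{\delta}{\sqrt{1-\delta^2}}. \tag{3.4}$$

This is increasing in $\delta$. It equals $1$ exactly when $c-\delta=c\delta$, where $c=\sqrt{1-\delta^2}$. Squaring gives $c\delta=\sqrt2-1$, and then $c+\delta=\sqrt{2\sqrt2-1}$ and $\delta=\delta_*$. We may therefore use any $\delta\in(\delta_{3s},\delta_*)$. □

### 3.2 Sharpness of the recovery conditions

We first show that no adaptive rule improves on the constant step of Corollary 3.3(1), even if the rule knows $x$.

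**Theorem 3.4.** *Let $\kappa_0>5/3$, $s\ge2$, $n\ge s+1$ and*

$$C=\{z\in[0,1]^n:\ z_1+z_2+\sqrt3\,z_3=2\}.$$

*There are a matrix $A$ with $\kappa(A)\le\kappa_0$ and points $x,x^0\in\Omega$ such that, for $y=Ax$ and every sequence of steps, $\|x^k-x\|\ge1$ for all $k$.*

*Proof.* Put $\beta=\min\{\kappa_0^2,9\}$. First let $n=3$ and $s=2$. Take $x=(1,1,0)$. Let $A^*A$ have eigenvalue $\beta$ on $(1,-1,0)$ and eigenvalue $1$ on its orthogonal complement.

Every point of $C$ has at least two nonzero entries, and $x$ is the only point whose third entry is zero. For $p\in C$, put $\sigma=2-p_1-p_2$ and $\tau=p_2-p_1$. Then

$$p-x=\sigma\big(-\tfrac12,-\tfrac12,\tfrac1{\sqrt3}\big)+\tau\big(-\tfrac12,\tfrac12,0\big),\qquad \|A(p-x)\|^2=\tfrac56\sigma^2+\tfrac\beta2\tau^2.$$

The least squares solution on $\{1,3\}$ is therefore

$$z=\Big(\zeta,\ 0,\ \frac{2-\zeta}{\sqrt3}\Big),\qquad \zeta=\frac{10}{5+3\beta}\in\Big[\frac5{16},\frac34\Big).$$

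This point lies in the box. The solution $z'$ on $\{2,3\}$ is obtained by exchanging the first two entries.

Let $g=A^*A(z-x)$. Since $\frac53(2-\zeta)=\beta\zeta$, we have $\langle g,p-x\rangle=\beta\zeta(1-p_2)$ for $p\in C$. Up to a term independent of $p$, the squared distance from $p$ to $z-\mu g$ is thus

$$\Phi(p)=\|p-z\|^2-2\mu\beta\zeta\,p_2.$$

The point $q=(0,1,1/\sqrt3)\in\Omega$ has the same second entry as $x$. So, for every $\mu$,

$$\Phi(q)-\Phi(x)=\|q-z\|^2-\|x-z\|^2=\frac{8\zeta-6}3<0.$$

Hence $x$ is never a nearest point, and the next support is $\{1,3\}$ or $\{2,3\}$. By symmetry, a run started at $z$ stays in $\{z,z'\}$.

For general $s$ and $n$, replace $A$ by $A\oplus I$. Append to each of $x,z,z',q$ the same vector, consisting of $s-2$ ones followed by zeros. The gradient step does not change the appended part. If a point of $\Omega$ has three nonzero entries in its first part $p$, then its appended part contributes at least $1$ to the squared distance.

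On the other hand, $R=\|q-z\|^2=\zeta^2+1+(1-\zeta)^2/3<2$, and

$$\min\{\Phi(z),\Phi(q)\}-\Phi(p)\le(1-p_2)\Phi(z)+p_2\Phi(q)-\Phi(p)\le Rp_2-p_2^2<1.$$

So such a point is never nearest. A nearest point therefore reproduces the appended part, and the previous argument applies. □

As in Section 2.2, the block $I$ may be replaced by any underdetermined matrix satisfying (1.2) with bounds $1$ and $\beta$.

Finally, the condition $\rho(a,b)<1$ in Theorem 3.2 is sharp, apart from the case of equality.

**Theorem 3.5.** *Let $0<a<1<b$ and $\rho(a,b)>1$. There is an instance of (3.1) with $n=6$, $s=5$, four equality constraints, a box and $y=Ax$, such that (1.2) holds with $\alpha=a$ and $\beta=b$, and the unit step fails to recover $x$ from some starting point. In particular, by (3.4), the constant $\delta_*$ in Corollary 3.3(2) cannot be increased.*

*Proof.* Choose $\xi$ with positive entries for which the ratio in (3.2) exceeds $1$. Put $g=\Lambda\xi$, $w=W\xi$ and $c=\langle g,\xi\rangle$.

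There is a point $q$ with positive entries such that $\langle g,q\rangle=c$ and $\|q-w\|<\|w\|$. If $\langle g,w\rangle\le c$, take the orthogonal projection of $w$ onto this line. Its distance from $w$ is $(c-\langle g,w\rangle)/\|g\|<\|w\|$. Otherwise take $q=cw/\langle g,w\rangle$.

Choose $M\ge\max\{\xi_2/\xi_1,\,q_2/q_1\}$ and a small $\epsilon>0$. Define $Z:\mathbb R^2\to\mathbb R^6$ by

$$\begin{aligned}Z_1&=\epsilon(c-g_1t_1-g_2t_2),&Z_2&=\epsilon(c-g_1t_1+g_2t_2),&Z_3&=\gamma_1t_1,\\ Z_4&=u-\epsilon(Mt_1+t_2),&Z_5&=u-\epsilon(Mt_1-t_2),&Z_6&=u/2+\gamma_2t_2,\end{aligned}$$

where $\gamma_1=\sqrt{1-2\epsilon^2(g_1^2+M^2)}$ and $\gamma_2=\sqrt{1-2\epsilon^2(g_2^2+1)}$. The map $Z$ is an affine isometry, and its image is described by four equalities.

Let $C=Z(\mathbb R^2)\cap[0,u]^6$. For large $u$, this set is the image of the bounded polygon

$$|t_2|\le Mt_1,\qquad g_1t_1+g_2|t_2|\le c,$$

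and $Z_4,Z_5,Z_6$ are positive on it. The point $x=Z(0)$ is the only point of $C$ whose third entry is zero.

Let $A^*A$ have eigenvalue $b$ on $\partial Z/\partial t_2$ and eigenvalue $a$ on its orthogonal complement. The objective becomes $at_1^2+bt_2^2$. The least squares solutions on the supports that omit index $1$ or index $2$ are $Z(\xi_1,\pm\xi_2)$.

A unit step from $Z(\xi_1,\pm\xi_2)$ leads to $Z(w_1,\mp w_2)$. The point $Z(q_1,\mp q_2)\in\Omega$ is strictly nearer to this than $x$ is. So the next support contains $\{3,4,5,6\}$, and the next iterate is again one of the points $Z(\xi_1,\pm\xi_2)$. □

## 4 Concluding remarks

We have determined the best recovery conditions of order $3s$ that any choice of steps can give the APGT methods from arbitrary feasible starting points. The threshold is $\kappa=\sqrt3$ for problem (1.1), where variable steps are strictly stronger than constant ones. It is $\kappa=5/3$ for a weighted equality with a box, and for all closed convex constraints with exact projections. There a constant step is already optimal.

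Two questions about (1.1) remain open. We have located the threshold for APGT-C only between $\delta_*\approx0.469$ and $0.497$. We also have no simple, computable step rule that attains the geometric rate of Theorem 2.4 on the whole range $\kappa<\sqrt3$.
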